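# Non-Hermitian tridiagonal random matrices and the natural boundary for even-visiting walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged traces of the tridiagonal "q-roots of unity" matrices count the closed walks on the line that visit every site a multiple of $q$ times. For the sign model ($q=2$) we prove that the generating function of these walks continues analytically up to the outer boundary of the set of eigenvalues, and nowhere across it. The numbers of walks therefore determine this boundary, which is the square root of the boundary of the Riley slice. For every finite $q\ge2$ we prove that the generating function satisfies no algebraic differential equation.

## 1 Introduction

For a Hermitian random matrix with bounded spectrum, the averaged traces of the powers determine the eigenvalue density, and their generating function is singular exactly on its support. For tridiagonal matrices, used for disordered chains since Dyson [1], these traces are sums over closed walks on the line. Without Hermiticity the link between walks and eigenvalues may break down, because a density in the plane is not determined by its holomorphic moments.

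Feinberg and Zee [2] introduced the non-Hermitian "sign" and "clock" models. Cicuta, Contedini and Molinari [3] placed both in one family, the "q-roots of unity" model. Its matrices $M(x,1)$ have zero diagonal, ones below it, and independent uniform $q$-th roots of unity $x_1,\dots,x_{N-1}$ above it. They confined the eigenvalues to a regular polygon and evaluated the moments

$$c_k=\lim_{N\to\infty}\frac1N\langle {\rm tr}\,M^{2qk}\rangle,\qquad G(E)=\sum_{k\ge0}\frac{c_k}{E^{2qk+1}}\quad(|E|>2).\tag{1.1}$$

The integer $c_k$ counts the closed walks of $2qk$ steps that arrive at each site a multiple of $q$ times. For the sign model, $q=2$, these are the **even-visiting walks**. For the clock model, $q=\infty$, one has $G=1/E$, so the moments carry no trace of the disk of eigenvalues.

The two parts of [3] have since been developed separately. The spectrum of the sign model has an intricate outline [4], for which inner and outer bounds and infinitely many polynomial symmetries are known [5, 6]. Even-visiting walks were studied in [7] and by Bauer, Bernard and Luck [8], who analysed the Lifshitz singularity on the circle of convergence and derived the asymptotic number of walks. Here we ask what $G$ does beyond that circle, and how much of the spectrum it sees.

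To state the answer, consider the Möbius maps

$$A(m)=m+E,\qquad B(m)=\frac{m}{1+Em}.$$

Up to conjugacy the pair depends only on $E^2$. The *Riley slice* $\mathcal R$ is the interior of the set of values $E^2$ for which $A,B$ freely generate a discrete group. It is the exterior of a Jordan curve around the origin [9]. Hence $\Omega_*=\{E:E^2\in\mathcal R\}$ is also the exterior of a Jordan curve, which we call $\Gamma$.

We shall consider equations

$$P(G,G',\dots,G^{(d)})=0,\tag{1.2}$$

where $P$ is a nonzero polynomial whose coefficients are functions of $E$. Our main result concerns the sign model.

**Theorem 1.** *Let $q=2$. No matrix $M(x,1)$, of any size, has an eigenvalue in $\Omega_*$. The function $G$ continues holomorphically to $\Omega_*$, and $\Gamma$ is its natural boundary. More strongly, if an open disk $\Delta$ meets $\Gamma$, then on no component of $\Delta\cap\Omega_*$ does $G$ satisfy an equation (1.2) with coefficients holomorphic in $\Delta$.*

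Every weak limit of the averaged eigenvalue distributions has Cauchy transform $G$ on $\Omega_*$. By Theorem 1 its support contains all of $\Gamma$. Thus $\Gamma$ is the outer boundary both of the limiting density and of the closure of the set of all eigenvalues, and the integers $c_k$ determine it.

Our second result holds for the whole family.

**Theorem 2.** *For every integer $q\ge2$, the function $G$ satisfies no equation (1.2) with coefficients polynomial in $E$. Equivalently, $\sum c_kt^k$ satisfies no algebraic differential equation.*

The $c_k$ also count the words in $at$ and $t^{-1}$ that equal the identity in the lamplighter group $\mathbb Z_q\wr\mathbb Z$, where $a$ switches a lamp and $t$ moves. For series of this kind, *linear* differential equations are known to be excluded in many groups [10]. Theorem 2 excludes the nonlinear ones too.

Both theorems come from a local analysis at "cusps", the points where a single periodic pattern is at its band edge. Sect. 2 locates the eigenvalues near a cusp. In Sect. 3 we extract from $G$ an exponentially small oscillating term, caused by long repetitions of the pattern, and show that an equation (1.2) allows it only finitely many harmonics. In Sect. 4 we show that it has infinitely many.

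Periodic amplitudes in Lifshitz tails go back to Nieuwenhuizen and Luck [11]. The principle that exponentially small terms solve the linearized equation is taken from Écalle's theory [12], although we use none of its results. The facts we need about Kleinian groups are listed in Sect. 4 and enter only Theorem 1.

## 2 The q-roots of unity model near a cusp

We call the $q$-th roots of unity *letters*, and set

$$T_x(E)=\begin{pmatrix}0&x\\-1&E\end{pmatrix},\qquad g_x(m)=\frac{x}{E-m}.$$

For a word $V=x_1\cdots x_N$, let $T_V=T_{x_1}\cdots T_{x_N}$, with Möbius map $g_V$ and trace $t_V(E)$. The lower right entry of $T_V$ is the characteristic polynomial of the matrix $M$ with entries $x_2,\dots,x_N$. If $\tilde V$ is the reversed word and $s(m)=E-m$, then

$$g_V^{-1}=s\,g_{\tilde V}\,s.\tag{2.1}$$

At a zero of $t_V$ the map $g_V$ is an involution. This cannot happen for $|E|>2$, where every $g_x$ sends the closed unit disk into the open one. Let $\Omega$ be the unbounded component of the complement of the closure of all these zeros. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

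**Proposition 1.** *$G$ continues holomorphically to $\Omega$. If $G_N=\frac1N\langle t_V'/t_V\rangle$, averaged over the words of length $N$, then $|G-G_N|\le Ce^{-cN}$ on each compact subset of $\Omega$.*

*Proof.* For $N\ge3$, close the chain into a ring with bonds $x_1,\dots,x_N$. The characteristic polynomial of the ring is $t_V-1-x_1\cdots x_N$. Closed walks of fewer than $N$ steps do not distinguish the ring from the line, so $G_N-G=O(E^{-N-1})$ at infinity.

The functions $G_N$ are locally uniformly bounded in $\Omega\cup\{\infty\}$. Take a relatively compact subdomain containing $\infty$, with Green function $\mathsf g$. The maximum principle gives $|G_N-G_{N'}|\le Ce^{-N\mathsf g(E,\infty)}$ there for $N'>N$. •

From now on we compare matrices up to scalar factors, as points of a compact projective space. For $u,v$ on the Riemann sphere, let $\Pi(u,v)$ be the rank one matrix with image $u$ and kernel $v$. An invertible matrix is close to $\Pi(u,v)$ exactly when its Möbius map sends the complement of a small disk about $v$ into a small disk about $u$. By compactness this equivalence is uniform in $u,v$.

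We call $E_0$ a **cusp** if there is a word $W$ of length $\ell$, not a power of a shorter word, with the following properties.

- **(C1)** There are continuous functions $m^+$ of right-infinite sequences and $m^-$ of left-infinite sequences such that the distance from $T_V(E_0)$ to $\Pi(m^+(V\cdots),m^-(\cdots V))$ tends to zero as $|V|\to\infty$, uniformly in $V$ and in the omitted letters.
- **(C2)** $m^-(\cdots x_{-1}x_0)=m^+(x_1x_2\cdots)$ if and only if $(x_i)$ is a shift of $\cdots WWW\cdots$.
- **(C3)** For one choice of the root, $\tau=t_W/\sqrt{\det T_W}$ satisfies $\tau(E_0)=2$ and $\tau'(E_0)\ne0$. Moreover, $E_0$ is a limit of points of $\Omega$ where $\tau$ is real and greater than $2$.

Fix a cusp until the end of Sect. 3. At $E_0$, (C1) and (2.1) give

$$m^+(x\omega)=g_xm^+(\omega),\qquad m^-(\omega x)=g_x^{-1}m^-(\omega),\qquad m^-(\omega)=s\,m^+(\tilde\omega).\tag{2.2}$$

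Let $W_1,\dots,W_\ell$ be the cyclic rotations of $W$. By (C2) and (2.2), this set is closed under reversal. Normalize $T_{W_j}$ to a matrix $\hat T_j$ with determinant $1$ and trace $\tau$. Then $\hat T_j(E_0)=1+\mathcal N_j$, where $\mathcal N_j$ is nilpotent, and nonzero by (C1).

We divide words into *blocks* of $\ell$ letters. A *run* is a maximal string of consecutive blocks equal to the same $W_j$, and its length is the number of these blocks. A junction between two blocks is *free* unless it is interior to a run. By (C2) and compactness, the values $m^-$ and $m^+$ at a free junction are at spherical distance at least some fixed $\delta>0$.

We define a variable $\mu$ by

$$\tau(E)=2\cos\vartheta,\qquad\vartheta=\pi/\mu .$$

By (C3), $\mu^{-2}$ is a local coordinate at $E_0$. Thus $E(\mu)$ is even and holomorphic near $\infty$, with $E(\infty)=E_0$. A length $k$ is *$K$-resonant* if $|k-h\mu|\le K$ for some integer $h\neq0$. This requires $|{\rm Im}\,\mu|\le K$ and $k\ge|\mu|-K$.

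**Proposition 2.** *For every $\varepsilon>0$ there are $K,L$ with the following property. If $10K\le|\mu|\le\infty$, and $V$ has at least $L$ blocks and no run of $K$-resonant length, then $T_V(E(\mu))$ is within $\varepsilon$ of $\Pi(m^+(V\cdots),m^-(\cdots V))$.*

*Proof.* We have

$$\hat T_j^{\,k}=\frac{\sin k\vartheta}{\sin\vartheta}\,(\hat T_j-\cos\vartheta)+\cos k\vartheta .\tag{2.3}$$

For non-resonant $k$ we claim that $\sin\vartheta\cot k\vartheta=1/k+O(1/K)$. For $k\le K$ this is Taylor's formula. For $k>K$, the distance from $k\vartheta$ to $\pi\mathbb Z$ exceeds $K|\vartheta|$, so both sides are $O(1/K)$. Hence, up to a scalar, $\hat T_j^{\,k}=\mathcal N_j+1/k+O(1/K)$. This is within $O(1/K)$ of its value at $E_0$.

Extend $V$ to a two-sided sequence. Cut $V$ into pieces by repeatedly taking $L$ blocks and proceeding to the next free junction, or to the end of $V$. Attach any remainder of fewer than $L$ blocks to the last piece. Each piece has the form $V'W_j^kV''$, where $V',V''$ have at most $L$ blocks and $W_j^k$ is a whole run or is empty. Its matrix is therefore within $O_L(1/K)$ of its value at $E_0$.

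Choose $L$ and then $K$ large. By (C1), the $i$-th piece is as close as we wish to $\Pi(u_i,v_i)$, where $u_i$ is $m^+$ at its left end and $v_i$ is $m^-$ at its right end. It therefore maps the complement of a small disk about $v_i$ into a small disk about $u_i$. The disks about $v_i$ and $u_{i+1}$ are disjoint, because the cuts are free. So the composition has the same property with the last $v_i$ and the first $u_i$. •

**Proposition 3.** *There are $K,L$ such that the following holds whenever $t_V(E(\mu))=0$ and $10K\le|\mu|\le\infty$.*

*i) If $V$ consists of at least $L$ blocks, then, read cyclically, it is a single run or has a run of $K$-resonant length.*

*ii) For any $V$, if $\mu$ is finite then $|{\rm Im}\,\mu|\le K$.*

*Proof.* Take $K,L$ from Proposition 2, with $\varepsilon$ small compared with $\delta$. If the conclusion of i) fails, rotate $V$ so that a free junction lies at its ends, and extend it periodically. Then $g_V$ maps the complement of a disk into a disjoint disk. It is loxodromic, so its trace is not zero.

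If $|{\rm Im}\,\mu|>K$, no length is resonant, and a single run is loxodromic as well. Thus $g_V^{\ell L}$ is loxodromic for any $V$, and so is $g_V$. •

We keep this value of $K$. The image of the half-plane ${\rm Im}\,\mu>10K$ is open, connected and free of zeros. By (C3) it lies in $\Omega$.

## 3 The moments and the long runs

A given block has probability $p=q^{-\ell}$. Let $w_j$ be a Möbius coordinate in which $g_{W_j}$, at $E_0$, is the translation $w\mapsto w+1$. It is unique up to an additive constant.

Let $\nu_j^+$ be the law of $w_j(m^+)$ restricted to the event that the first block is not $W_j$. Let $\nu_j^-$ be the law of $w_j(m^-)$ restricted to the event that the last block is not $W_j$. Both measures have mass $1-p$, and by (C2) they have compact support in $\mathbb C$.

Fix $b\ge10K+3$ such that $b>|w^+-w^-|+1$ on these supports. Any larger $b$ would also do. The function

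$$F(\mu)=G(E(\mu))\,E'(\mu)$$

is odd and holomorphic for $|{\rm Im}\,\mu|>10K$.

For a large integer $n$, take words of $N=n^4$ blocks, and define $F_n$ from $G_{\ell N}$ in the same way. Thus $F_n$ is the average, over the zeros $e$ of the $t_V$, of the kernel

$$\frac{E'(\mu)}{E(\mu)-e}.\tag{3.1}$$

By Koebe's quarter theorem this kernel is bounded by $4$, unless $e=E(\mu')$ with $|\mu'-\mu|<1$. In particular $|F_n|,|F|\le4$ for $|{\rm Im}\,\mu|\ge b-2$.

On a fixed segment of the line ${\rm Im}\,\mu=b-2$, Proposition 1 gives $|F-F_n|\le Ce^{-cn^4}$. Seen from points with ${\rm Im}\,\mu\ge b-1$ and $|\mu|\le10n$, that segment has harmonic measure at least $c/n^2$. The two-constants theorem gives

$$|F-F_n|\le Ce^{-cn^2}\qquad\text{for }\ |{\rm Im}\,\mu|\ge b-1,\ \ |\mu|\le10n.\tag{3.2}$$

Let $\mathcal Q_n$ be the rectangle $|{\rm Re}\,\mu-n|\le n/10$, $|{\rm Im}\,\mu|\le b$. We write $\mathcal J_n[\,\cdot\,]$ for $1/2\pi i$ times the integral over its two horizontal sides, oriented counterclockwise.

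**Proposition 4.** *Let $f_n(\xi)$ be holomorphic on $\mathcal Q_n-n$, with $|f_n(\xi)|\le Ce^{-|\xi|^2/2}$, and let $f_n\to f$ uniformly on bounded sets. Then*

$$p^{-n}\mathcal J_n[f_n(\mu-n)F(\mu)]\ \longrightarrow\ \mathcal D(f):=\frac1\ell\sum_{j=1}^{\ell}\sum_{k\in\mathbb Z}p^k\iint f(k+w^+-w^-)\,d\nu_j^+d\nu_j^- .\tag{3.3}$$

*Proof.* By (3.2) we may replace $F$ with $F_n$. For each kernel (3.1), close the contour by vertical segments at a distance between $n/20$ and $n/10$ from $n$, and at distance at least $1$ from the pole. The pole has residue $1$. Up to an error $O(e^{-cn^2})$ we obtain

$$\frac1{\ell N}\Big\langle\sum_{\mu\in\mathcal Q_n:\ t_V(E(\mu))=0}f_n(\mu-n)\Big\rangle.\tag{3.4}$$

Call a run *long* if its length is at least $0.8n$. By Proposition 3, words without a long run do not contribute. Words with two long runs, or with a run longer than $1.5n$, have probability $O(N^2p^{1.5n})$ and contribute $o(p^n)$.

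Every remaining word is one of the $N$ distinct rotations by blocks of a unique word $W_j^kY$. Here $0.8n\le k\le1.5n$, and $Y$ has no long run and neither begins nor ends with $W_j$. By Proposition 3, any zero in $\mathcal Q_n$ satisfies $|\mu-k|\le K$. We may therefore assume $k\ge0.89n$.

On the disk $|\mu-k|\le b$, Proposition 2 applies to $Y$ with $\varepsilon\to0$ as $n\to\infty$. In the coordinate $w_j$, and up to a scalar in the second formula,

$$\hat T_j-\cos\vartheta=\begin{pmatrix}0&1\\0&0\end{pmatrix}+o(1),\qquad T_Y=\begin{pmatrix}w^+&-w^+w^-\\1&-w^-\end{pmatrix}+o(1),$$

where $w^+=w_j(m^+(Y\cdots))$ and $w^-=w_j(m^-(\cdots Y))$.

Since $k\vartheta=\pi+(k-\mu)\vartheta$, eq. (2.3) turns the equation ${\rm tr}(\hat T_j^kT_Y)=0$ into

$$k-\mu+w^+-w^-+o(1)=0.$$

The error is holomorphic in $\mu$ and uniform in $k$ and $Y$. By Rouché's theorem there is exactly one zero in the disk, at $\mu=k+w^+-w^-+o(1)$.

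The factor $N$ from the rotations cancels the $1/N$ in (3.4), and the run has weight $p^k$. Up to $o(1)$, the variables $w^+$ and $w^-$ depend on opposite halves of $Y$, and a random $Y$ contains a long run with probability $o(1)$. Their joint law, restricted to the allowed $Y$, therefore tends to $\nu_j^+\otimes\nu_j^-$. The Gaussian bound on $f_n$ lets us pass to the limit in the sum over $k-n$. •

The harmonics of $\mathcal D$ are indexed by the set $\mathcal L=\{\Lambda:pe^\Lambda=1\}=\ell\log q+2\pi i\mathbb Z$. Put

$$a_j^\pm(z)=\int e^{\pm zw}\,d\nu_j^\pm(w),\qquad a=a_1^+ .$$

Let $\varphi_\alpha(\xi)=e^{-(\xi-\alpha)^2}$, and let $S$ be a polynomial. Combining the sum over $k$ in (3.3) with an integral over $\alpha\in[0,1]$ produces a Gaussian integral over the whole line. For $\Lambda\in\mathcal L$ the result is

$$\int_0^1e^{\Lambda\alpha}\,\mathcal D(S(\partial)\varphi_\alpha)\,d\alpha=\sqrt\pi\,e^{\Lambda^2/4}\,S(\Lambda)\,\frac1\ell\sum_ja_j^+(\Lambda)a_j^-(\Lambda).\tag{3.5}$$

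The terms of the last sum do not cancel.

**Proposition 5.** *For $\Lambda\in\mathcal L$, the product $a_j^+(\Lambda)a_j^-(\Lambda)$ is independent of $j$, and it vanishes only if $a(\Lambda)=0$.*

*Proof.* Neither assertion depends on the additive constants in the $w_j$. Decompose a random sequence according to its number of initial, or final, blocks $W_j$. For ${\rm Re}\,z<\log(1/p)$ this gives

$$\big\langle e^{\pm zw_j(m^\pm)}\big\rangle=\frac{a_j^\pm(z)}{1-pe^z}.\tag{3.6}$$

Write $W_j=xY$ and $W_{j+1}=Yx$, where $x$ is a letter, and choose $w_{j+1}=w_j\circ g_x$. When the first letter is not $x$, the variable $w_j(m^+)$ is bounded, so this event contributes an entire function to (3.6). Using (2.2) and comparing residues, we find $a_j^+(\Lambda)=q^{-1}a_{j+1}^+(\Lambda)$.

The same argument with the last letter gives $a_{j+1}^-(\Lambda)=q^{-1}a_j^-(\Lambda)$. Hence the product is independent of $j$, and the $a_j^+(\Lambda)$ vanish together.

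Finally, if $\tilde W_j=W_{j'}$, eq. (2.1) allows the choice $w_{j'}=-w_j\circ s$. Then $a_j^-=a_{j'}^+$ by (2.2). •

**Proposition 6.** *Suppose that, for some $b$, the function $G$ satisfies on the image of ${\rm Im}\,\mu>b$ an equation (1.2) with coefficients holomorphic near $E_0$. Then $a(\Lambda)=0$ for all but finitely many $\Lambda\in\mathcal L$.*

*Proof.* Choose such an equation of least total degree. Then some first partial derivative of its polynomial does not vanish identically on $G$.

The derivatives of $G$ and those of $F$ are related by an invertible triangular linear substitution, meromorphic at $\mu=\infty$. After multiplying by a power of $\mu$ and increasing $b$, we get

$$P[F]:=P(\mu;F,\dots,F^{(d)})=0\qquad(|{\rm Im}\,\mu|\ge b-1),$$

with coefficients holomorphic at $\infty$ and bounded in this region. Let $P_i$ be the partial derivative of $P$ with respect to $F^{(i)}$. The vector $U=(P_i[F])_{i=0}^d$ is not identically zero on the upper half-plane ${\rm Im}\,\mu\ge b$.

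*Approximation across the strip.* Let $H_n$ be obtained from $F_n$ by deleting the zeros $E(\mu')$ with $0.8n<|\mu'|\le\infty$. By Proposition 3 their total weight is $O(Np^{0.8n})$. So $H_n$ is holomorphic and bounded by $4$ for $0.8n+1\le|\mu|\le\infty$, and (3.2) gives

$$|F-H_n|\le Cp^{0.7n}\qquad\text{for }\ |{\rm Im}\,\mu|\ge b-1,\ \ |\mu|\le10n.\tag{3.7}$$

Consequently $H_{n+1}-H_n=O(p^{0.7n})$ on the circle $|\mu|=0.81n$, except on two arcs of bounded length. By the two-constants theorem, it is $O(p^{n/2})$ for $|\mu|\ge0.82n$.

The vectors $U_n=(P_i[H_n])_i$ are therefore uniformly bounded for $|\mu|\ge0.83n$, and $|U_{n+1}-U_n|\le Cp^{n/2}$ there. Writing $U_n=\sum_{k\ge0}u_{k,n}\mu^{-k}$, we have

$$|u_{k,n}|\le Cn^k,\qquad|u_{k,n+1}-u_{k,n}|\le Cp^{n/2}(0.83n)^k.\tag{3.8}$$

Hence the limits $u_k=\lim_nu_{k,n}$ exist. Fix $\epsilon>0$ with $e^\epsilon p^{1/2}<1$. Summing (3.8) shows that $|u_{k,n}-u_k|\le Cp^{n/2}n^k$ for $k\le\epsilon n$.

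*The leading coefficient.* Suppose that all the $u_k$ vanish. Splitting the series at $k=\epsilon n$ gives $|U_n|\le Ce^{-cn}$ for $|\mu|\ge2n$. By (3.7), $|U(\mu)|\le Ce^{-c|\mu|}$ on the half-plane ${\rm Im}\,\mu\ge b$. A holomorphic function with such decay on a half-plane is zero, which is a contradiction.

Let $\kappa$ be the first index with $u_\kappa\ne0$. Sum the terms of order higher than $\kappa$ in the differences $U_{n'+1}-U_{n'}$ with $n'<n$. By (3.8), their total is $O(|\mu|^{-\kappa-1})$ for $|\mu|\ge0.85n$. Thus

$$n^\kappa U_n(\mu)=u_\kappa\,(n/\mu)^\kappa+O(1/n)\qquad(0.85n\le|\mu|\le2n).\tag{3.9}$$

*The linearized equation.* On the horizontal sides of $\mathcal Q_n$, Taylor's formula and (3.7) give

$$0=P[H_n]+\sum_iP_i[H_n]\,(F-H_n)^{(i)}+O(p^{1.4n}).$$

Multiply by $n^\kappa\varphi_\alpha(\mu-n)$ and apply $\mathcal J_n$. The explicit terms not containing $F$ are holomorphic on $\mathcal Q_n$, so they contribute $O(e^{-cn^2})$. Integrating the others by parts gives $\mathcal J_n[f_n(\mu-n)F]=o(p^n)$, where

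$$f_n(\xi)=\sum_i(-\partial_\xi)^i\big(n^\kappa P_i[H_n](n+\xi)\,\varphi_\alpha(\xi)\big).$$

By (3.9), these functions satisfy the hypotheses of Proposition 4. Their limit is $S(\partial)\varphi_\alpha$, where $S(z)=\sum_i(u_\kappa)_i(-z)^i$ is a nonzero polynomial. Hence $\mathcal D(S(\partial)\varphi_\alpha)=0$ for all $\alpha\in[0,1]$.

By (3.5) and Proposition 5, $a(\Lambda)$ can be nonzero only at the roots of $S$. •

We now restate this conclusion in terms of the Cauchy transform

$$\Psi(w)=\Big\langle\frac1{w-w_1(m^+)}\Big\rangle .$$

The law of $w_1(m^+)$ is the sum of the translates of $\nu_1^+$ by $k\ge0$, with weights $p^k$. So $\Psi$ is holomorphic outside a horizontal half-strip extending to the right.

**Proposition 7.** *Suppose that only finitely many $a(\Lambda)$, $\Lambda\in\mathcal L$, are nonzero, and put $\phi(w)=\sum_{\mathcal L}a(\Lambda)e^{-\Lambda w}$. Then, for some $R$, the function $\Psi$ continues from outside the half-strip along every path in $|w|>R$, and each turn adds $\pm2\pi i\,\phi$ to it. If $\phi=0$, it extends holomorphically to $w=\infty$.*

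*Proof.* The function

$$\Theta(z)=\frac{a(z)}{1-pe^z}-\sum_{\Lambda\in\mathcal L}\frac{a(\Lambda)}{\Lambda-z}$$

is entire. It has exponential type, because $a$ does and the denominators are bounded below away from $\mathcal L$. For ${\rm Re}\,w$ large and negative, (3.6) gives

$$\Psi(w)=\int_0^\infty\frac{\phi(y)}{w-y}\,dy-\int_0^\infty e^{yw}\,\Theta(-y)\,dy .$$

The last term is a Borel transform, so it extends holomorphically to a neighbourhood of $\infty$. The first integral has the stated continuation, since $\phi$ is entire. •

## 4 The generating function of the relevant walks

We treat the even-visiting walks first, and then general $q$.

**The natural boundary for even-visiting walks.** Let $q=2$. For a fraction $r\in[0,1]$ with reduced denominator $\ell$, put $e_i=(-1)^{\lfloor ir\rfloor}$ and form the Farey word

$$\Phi_r=A^{e_0}B^{e_1}\cdots A^{e_{2\ell-2}}B^{e_{2\ell-1}} .$$

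We use four published facts. The first two are surveyed in [13].

- **(R1)** The boundary of $\mathcal R$ is a Jordan curve, and the endpoints of the rational pleating rays are dense in it [9, 14].
- **(R2)** A pleating ray of slope $r$ is a curve in $\mathcal R$ on which ${\rm tr}\,\Phi_r<-2$, and this trace equals $-2$ at its endpoint. There the group is discrete, free on $A,B$ and geometrically finite. Its parabolic elements are the conjugates of the nontrivial powers of $A$, $B$ and $\Phi_r$ [15, 16].
- **(R3)** For such a group, the orbit map into hyperbolic space extends continuously to the infinite reduced words, which it sends to the Riemann sphere. Two distinct infinite words have the same image exactly when they are the ends of the axis, in the Cayley tree, of a parabolic element (Floyd [17]).
- **(R4)** At such a group, the traces of the three parabolic curves $A,B,\Phi_r$ are local coordinates on the character variety (Choi and Series [18]). In particular, $d\,{\rm tr}\,\Phi_r/dE\ne0$ at the endpoint.

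Given signs $x_i$, define $\epsilon_i$ by $\epsilon_0=-1$ and $\epsilon_i=-x_i\epsilon_{i-1}$. With $J(m)=1/m$ and $S_i(m)=-\epsilon_im$, one has $g_{x_i}=S_{i-1}JA^{\epsilon_i}S_i$ and $JAJ=B$. Hence

$$g_{x_1}\cdots g_{x_n}=(B^{\epsilon_1}A^{\epsilon_2}B^{\epsilon_3}\cdots)\,\sigma,\qquad(g_{x_{1-n}}\cdots g_{x_0})^{-1}=(A^{-\epsilon_0}B^{-\epsilon_{-1}}\cdots)\,\sigma'.\tag{4.1}$$

Each word on the right has $n$ letters. The maps $\sigma,\sigma'$ are among $\pm m,\pm1/m$, which all fix a common point of hyperbolic space. For a word of the form $VV$, the map $\sigma$ is the identity.

*Continuation to $\Omega_*$.* Let $E\in\Omega_*$, so that $A,B$ generate a free group. By (4.1), $g_V^2\neq1$ for every nonempty $V$, so $t_V(E)\ne0$. Thus $\Omega_*\subset\Omega$, and Proposition 1 continues $G$ to $\Omega_*$.

If $E$ were an eigenvalue of some $M(x,1)$, then $g_V(0)=\infty$ for some $V$. A reduced word beginning with $B^{\pm1}$ would then send $0$ or $\infty$ to $\infty$. It would conjugate $B$ or $A$ to a translation, which commutes with $A$. This is impossible in a free group.

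*Endpoints of rays are cusps.* Let $E_0^2$ be the endpoint of a ray of slope $r$. Take $W=x_1\cdots x_\ell$ with $x_i=-e_{i-1}e_i$. This word has $r\ell$ plus signs, a number prime to $\ell$, so it is not a power.

By (4.1), $g_W^2$ is conjugate to $\Phi_r$. Hence $\tau^2-2=-{\rm tr}\,\Phi_r$, and (C3) follows from (R2) and (R4).

Property (C1) follows from (R3) and (4.1). The points $m^\pm$ are the images of the two ends of the line $\cdots B^{\epsilon_{-1}}A^{\epsilon_0}B^{\epsilon_1}A^{\epsilon_2}\cdots$ in the Cayley tree. If they coincide, this line is the axis of a conjugate of $\Phi_r^{\pm1}$. Then $(x_i)$ is a shift of $\cdots WW\cdots$ or of its reversal.

The reversal is itself a shift: if $i_0r\equiv(\ell-1)/\ell\pmod1$, then $e_{-i}=\pm e_{i+i_0}$ with a sign independent of $i$. Conversely, $m^-=m^+$ for every shift, since $g_W$ is parabolic. This proves (C2).

*Infinitely many harmonics.* The map $m^+$ is injective. Indeed, two different sequences give reduced words that first differ by the sign of one exponent. The line joining their ends contains both generators and also a square of one of them. So it is not the axis of a parabolic element. It follows that the law of $m^+$ is supported on a Cantor set.

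Suppose that only finitely many $a(\Lambda)$ are nonzero. By Proposition 7, $\Psi$ continues from above the half-strip to a holomorphic function on ${\rm Re}\,w>R$. A closed totally disconnected set does not disconnect a plane domain. So this continuation equals $\Psi$ at all points of the half-plane outside the support.

The half-plane contains a nonempty compact and relatively open part of the support. Integrate $\Psi$ over a cycle that surrounds only this part. The result is $2\pi i$ times a positive mass, which contradicts Cauchy's theorem. Hence, by Proposition 6, no equation (1.2) holds near $E_0$.

*Conclusion.* Let $O$ be a component of $\Delta\cap\Omega_*$, as in Theorem 1. It has a boundary point on $\Gamma\cap\Delta$. Since $\Gamma$ is a Jordan curve, this point has a neighbourhood in $\Delta$ whose intersection with $\Omega_*$ is connected, and hence contained in $O$. By (R1) the neighbourhood contains one of the cusps above.

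So no equation (1.2) with coefficients holomorphic in $\Delta$ holds on $O$. An analytic continuation across $\Gamma$ would be such an equation, of order zero and degree one. Theorem 1 is proved. •

**Differential equations for general q.** Let $q\ge2$ and $\zeta=e^{2\pi i/q}$. We use the vertex $E_0=2$ of the polygon of [3], with the one-letter word $W=1$. Now the maps $g_x$ need not generate a discrete group, and their images may overlap, so the Cantor set argument is not available.

*The vertex is a cusp.* Property (C3) is clear, since $\tau=E$. At $E=2$ each $g_x$ maps the closed unit disk into itself.

For a word of length $n$, the bottom row of $T_V$ is $(-Q_{n-1},Q_n)$, where $Q_0=1$, $Q_1=2$ and $Q_{n+1}=2Q_n-x_{n+1}Q_{n-1}$. By induction $|Q_n|\ge|Q_{n-1}|+1$. The image of the disk under $g_V$ therefore has radius

$$(|Q_n|^2-|Q_{n-1}|^2)^{-1}\le\frac1{2n+1}.$$

These nested disks define $m^+$, and (C1) follows with the help of (2.1). We have $|m^+|\le1$ and $|2-m^-|\le1$. So $m^+=m^-$ forces both to equal $1$, which happens only if all the letters are $1$. This is (C2).

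Let $\nu$ be the law of $m^+$. It is invariant under multiplication by $\zeta$. Therefore

$$\nu=\frac1q\sum_{j=0}^{q-1}(\gamma_j)_*\nu,\qquad\gamma_j(m)=\frac{\zeta^j}{2-\zeta^{-j}m}.\tag{4.2}$$

*At least one harmonic is nonzero.* The approximants $g_V(0)$ are absolutely convergent power series in the letters, with nonnegative coefficients. Each monomial has average $0$ or $1$. Hence

$$\psi(m)=\int\frac{d\nu(m')}{m-m'}$$

has nonnegative Laurent coefficients at infinity. Let $|m|>\varrho$ be its region of convergence, where $\varrho\le1$. By Pringsheim's theorem, $\psi$ is singular at $m=\varrho$.

The Cauchy transform of $(\gamma_0)_*\nu$ is $m^{-1}+m^{-2}\psi(2-1/m)$. Put $\varrho'=1/(2-\varrho)$. This transform is holomorphic on $|m|\ge\varrho'$, except for a singularity at $m=\varrho'$. By (4.2), $\psi$ is the average of its $q$ rotated copies, so $\psi$ is singular at $\varrho'$ too. Thus $\varrho'\le\varrho$, which forces $\varrho=1$.

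So $\psi$ is singular at $m=1$. The singularity is not a pole, because $(m-1)\psi(m)\to\nu(\{1\})=0$ as $m\downarrow1$.

For any Möbius map $\gamma$, the difference

$$\frac{\gamma'(v)}{\gamma(v)-\gamma(v')}-\frac1{v-v'}$$

is a rational function of $v$ alone. Cauchy transforms, regarded as differential forms, are therefore covariant up to rational forms. Consequently $\Psi$ is not holomorphic at $\infty$. By Proposition 7, some $a(\Lambda)$ is nonzero.

*A three-term relation.* We choose the coordinate $w_1$ to be

$$v=\frac1{1-m}-\frac1{1-\zeta},$$

and put $\beta=|1-\zeta|^2$. In this coordinate the maps $\gamma_0$, $\gamma_1$ and the rotation $\chi:m\mapsto m/\zeta$ are

$$\gamma_0(v)=v+1,\qquad\gamma_1(v)=\frac v{1+\beta v},\qquad\chi(v)=\frac1{\beta v}-i\cot\frac\pi q.\tag{4.3}$$

Let $\mathcal P$ be the hyperbolic convex hull of the $q$-th roots of unity in the closed unit disk. In the coordinate $v$ it is the half-strip

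$${\rm Re}\,v\ge0,\qquad-\cot(\pi/q)\le{\rm Im}\,v\le0,$$

with half-disks removed along its left edge. For $q=2$ it is a half-line.

The translation $\gamma_0$ maps $\mathcal P$ into itself. Its image meets the boundary of $\mathcal P$ only on the two sides at the vertex $m=1$, and contains no other vertex. By symmetry every $\gamma_j$ maps $\mathcal P$ into itself, so $\nu$ is supported in $\mathcal P$. For $j\neq0,1$, the set $\gamma_j\mathcal P$ avoids the side $0\le v\le\infty$, and is therefore compact in the open lower half-plane.

Let $\eta=\Psi(v)\,dv$ on the upper half-plane. Taking Cauchy transforms in (4.2) and pulling back by $\gamma_0$ gives

$$\eta=q\,\gamma_0^*\eta-(\gamma_1^{-1}\gamma_0)^*\eta+\eta_0,\tag{4.4}$$

where $\eta_0$ is meromorphic near every real point.

*Infinitely many harmonics.* Suppose that only finitely many $a(\Lambda)$ are nonzero. For real $u$ put $y=-1/(v-u)$, and for $u=\infty$ put $y=v$. Call a form on the upper half-plane *tame at $u$* if it has these two properties:

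- it continues along all paths in a punctured neighbourhood of $u$;
- one turn adds to it a finite, possibly empty, linear combination of forms $e^{\lambda y}dy$ with ${\rm Re}\,\lambda<0$.

A real Möbius map of positive determinant relates the variables $y$ at a point and at its image by an increasing affine map. Tameness is therefore preserved by such pullbacks. It is also preserved by linear combinations and by adding meromorphic forms.

By Proposition 7, $\eta$ is tame at $\infty$ and at all large positive $u$. It is holomorphic at all negative $u$. For $u\ge0$ we have $\gamma_0u=u+1$, while the point

$$\gamma_1^{-1}\gamma_0u=\frac{u+1}{1-\beta(u+1)}$$

is negative, infinite, or larger than $u+1$. Eq. (4.4) thus carries tameness leftwards in steps of length one. After finitely many steps we find that $\eta$ is tame at $0$.

On the other hand, $\nu$ is invariant under $\chi$, so $\eta$ and $\chi^*\eta$ differ by a rational form. Near $v=0$, eq. (4.3) gives $\chi(v)=-y/\beta+{\rm const}$. By Proposition 7, a turn about $0$ adds to $\eta$ a combination of the forms $e^{\Lambda y/\beta}dy$, with coefficients that are nonzero multiples of the $a(\Lambda)$.

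These exponents have *positive* real part. Since distinct exponentials are linearly independent, tameness at $0$ forces every $a(\Lambda)$ to vanish. We have already excluded this, so infinitely many $a(\Lambda)$ are nonzero.

An equation (1.2) with polynomial coefficients would hold throughout $\Omega$, contradicting Proposition 6. Theorem 2 is proved. •

We end with the two extreme values of $q$. The argument uses $0<p<1$: long runs are rare but possible. For $q=1$ there is no disorder and $G=(E^2-4)^{-1/2}$. For $q=\infty$ an exact run has probability zero and $G=1/E$. Theorem 2 therefore fails at both ends.

For $3\le q<\infty$ we have not proved that the whole outer boundary of the spectrum is a natural boundary. Sects. 2 and 3 apply at any cusp, but we do not know that cusps with infinitely many harmonics are dense in that boundary.
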